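# A Single Minimum Precision Level Can Restore the Socially Optimal Estimation Rate in Sequential Data Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals who choose how precisely to disclose private data free-ride when the resulting estimate is a public good. Suppose that privacy costs are proportional to the $k$-th power of precision, with $k>1$ and coefficients in a fixed positive range, and that the estimation cost is the variance. With $n$ agents, the equilibrium variance then has order $n^{-(k-1)/(k+1)}$, against $n^{-k/(k+1)}$ at the social optimum. Chessa, Grossklags and Loiseau showed that a minimum precision level gains a constant factor. They left open what happens when agents observe earlier contributions.

We show that, under complete information, the two devices together close the polynomial gap, although neither does so alone. The agents move once each, and only the last one faces a minimum precision level, which is vanishingly small. For large $n$, every pure subgame-perfect equilibrium has variance of order $n^{-k/(k+1)}$ and social cost within a constant factor of the optimum. We determine the leading constant of the variance and prove it optimal among all deterministic voluntary protocols that ask each agent once and use all collected data. For general convex costs satisfying a uniform growth condition, a fixed finite calendar of repeated requests has a unique pure equilibrium outcome that is asymptotically efficient.

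## I. Introduction

### A. Background

An estimate of a population average benefits everyone who can read it, while its privacy cost falls on those who supply the data. Ioannidis and Loiseau [2] modeled this conflict as a game in which each individual chooses the precision of her contribution. Individual precisions fall as the population grows, and the estimator converges at a degraded rate [1], [4].

Chessa, Grossklags and Loiseau [1] proposed a remedy that needs no money: restrict the agents' strategy spaces. Each agent may refuse to take part, but a participant must supply a minimum precision. With homogeneous privacy costs of degree $k$, the best such requirement divides the variance by asymptotically $k^{1/(k+1)}$. Reaching the social optimum would require a factor $n^{1/(k+1)}$.

### B. Problem Statement and Approach

We ask whether restrictions of strategy spaces can remove this polynomial loss. Under complete information, an analyst could remove it by threatening to cancel the study after one refusal. We give the analyst no such power. She fixes the available choices in advance, never reacts to one agent by changing the options of another, and publishes the least squares estimate based on all the data that she receives.

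What remains to be chosen is the timing. It is shown in [1] that a preliminary participation stage does not help, and asynchronous decisions with observable contributions are left as an open direction. We study such decisions, keeping the assumptions of [1] that costs are common knowledge and precisions are verifiable.

### C. Contributions

Our first three results concern heterogeneous monomial privacy costs with a common exponent, a linear estimation cost, and pure equilibria.

First, fixed restrictions with simultaneous moves leave the rate unchanged. So do sequential moves without restrictions (Theorem 1).

Second, sequential moves with a minimum precision level for the last agent give the socially optimal rate in every subgame-perfect equilibrium (Theorem 2). This is our main result. The level is far below the precision that this agent would volunteer in the simultaneous game. With quadratic costs, a requirement of order $n^{-4/3}$ on one person reduces the variance from order $n^{-1/3}$ to order $n^{-2/3}$.

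Third, this scheme is asymptotically optimal, including its constant, among deterministic protocols that ask each agent once, allow refusal and use all collected data. Allowing repeated requests gains a factor below $1.36$ when $k\ge2$ (Theorem 3).

Finally, we consider general convex costs under a uniform growth condition. For large $n$, a fixed calendar of requests implements a Lindahl allocation among all but two agents, to any desired accuracy. For homogeneous agents, the price of anarchy then tends to one (Theorem 4).

### D. Roadmap

Section II discusses earlier work and Section III defines the games. Section IV treats monomial costs and Section V treats general convex costs. Section VI concludes. The proofs are in the Appendix.

## II. Related Work

Our model is that of [1], which specializes the regression game of [2]. Gast et al. [3] show that replacing least squares by another linear unbiased estimator gains at most a factor independent of $n$. Roussillon et al. [4] establish the degraded convergence rate for regression. These papers use simultaneous choices of precision.

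Other approaches give the analyst stronger instruments. Cai et al. [5] use payments, and Chen et al. [6] return different information to different agents. Bassily et al. [7] come within constant factors of the social optimum using a centrally chosen noise level, in a model that denies the estimate to non-participants. Here everyone receives the same estimate.

In the public goods literature, Varian [8] shows that sequential moves can reduce provision. Positive results are known when benefits jump at a completion point or contributions are refunded below a target [9]–[11]. They are also known with an infinite horizon [11]–[13], and when agents are uncertain of their position [14]. The idea that a jump in benefits propagates backwards as a chain of thresholds comes from [9], [11]. Our benefit function is smooth, our horizon is finite and positions are known. The new step is to produce the jump from the agents' own best responses.

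We borrow several techniques. The gradual contributions in Theorem 4 follow the idea of [11], [12]. The deviation used in Theorem 3, to stop contributing for good, underlies the undercore of Matthews [13]. We describe sequential play by inverted best responses, a method introduced by Hinnosaar [15] for contests. Hinnosaar [16] also shows that the choices of Stackelberg leaders can be very sensitive to small perturbations of demand.

## III. The Model

### A. Precisions and Costs

Each agent $i\in N=\{1,\dots,n\}$ holds an independent observation with unknown mean $y_M$ and variance $\sigma^2$. She releases it with added noise, so that the release has precision (inverse variance) $\lambda_i\in[0,\bar\lambda]$, where $\bar\lambda=1/\sigma^2$. The choice $\lambda_i=0$ is a refusal. The generalized least squares estimate has variance $\sigma_M^2=1/\Lambda$, where $\Lambda=\sum_i\lambda_i$. Agent $i$ minimizes

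$$J_i(\boldsymbol\lambda)=c_i(\lambda_i)+f(\Lambda),\qquad f(x)=F(1/x),\quad f(0)=+\infty .$$

The *social cost* is $\sum_iJ_i$. In Section IV we make the following assumption.

**Assumption 1.** $F(v)=v$ and $c_i(\lambda)=\gamma_i\lambda^k$, where $k>1$ and $0<\underline\gamma\le\gamma_i\le\bar\gamma$.

Asymptotic notation refers to $n\to\infty$, with $\bar\lambda$ and the constants in the assumptions fixed. Individual cost functions may vary with $n$.

Under Assumption 1 and for large $n$, the simultaneous Nash equilibrium satisfies $k\gamma_i\lambda_i^{k-1}=\Lambda^{-2}$. The social optimum satisfies $k\gamma_i\lambda_i^{k-1}=n\Lambda^{-2}$. Their total precisions are therefore $\Theta(n^{(k-1)/(k+1)})$ and $\Theta(n^{k/(k+1)})$. Their social costs are $\Theta(n^{2/(k+1)})$ and $\Theta(n^{1/(k+1)})$.

### B. The Sequential Estimation Game $\Gamma^{\rm seq}(\eta)$

Agents move once each, in the order $1,\dots,n$, and observe the precisions chosen earlier. Agents $1,\dots,n-1$ choose freely in $[0,\bar\lambda]$. Agent $n$ chooses in $\{0\}\cup[\eta,\bar\lambda]$.

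The *stock* of a history is the total precision supplied so far. Unless we say otherwise, *equilibrium* means pure subgame-perfect equilibrium. Equilibria exist (Appendix A), and their strategies may depend on the whole history.

### C. Public Protocols and Calendars

A *public protocol* has finitely many rounds. In each round, the analyst selects some agents and offers each a set of feasible increments of her precision, always including $0$. The selection and the sets are deterministic functions of past choices. The selected agents choose simultaneously, and their choices are announced. Costs are evaluated at the final precisions. The protocol is *one-pass* if no agent is selected twice.

When an agent raises her precision, we regard her earlier releases as noisier copies of the new one, as in gradual release [18]. Thus only her final precision matters.

A *calendar* is a public protocol given by a fixed finite list of offers. Each offer names one agent and one increment. The agent either accepts it, or withdraws and keeps her current precision for good. An agent who has not withdrawn is *active*. Nobody's options depend on the choices of others.

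## IV. The Case of Monomial Privacy Costs and Linear Estimation Cost

Throughout this section, Assumption 1 holds. We write

$$p=\frac1{k-1},\qquad R=\sum_{i\in N}\gamma_i^{-1/k},\qquad \kappa=\frac{\pi/k}{\sin(\pi/k)}>1,\qquad Z^*=\Big(\frac R\kappa\Big)^{k/(k+1)}.$$

Note that $R=\Theta(n)$.

### A. Restrictions Alone and Observation Alone

In the unrestricted game $\Gamma^{\rm seq}(0)$, think of $X_i(z)$ as the stock after agent $i$ that leads to final total $z$. The first-order conditions suggest the definition

$$X_n(z)=z,\qquad a_i(z)=\big(k\gamma_i z^2X_i'(z)\big)^{-p},\qquad X_{i-1}(z)=X_i(z)-a_i(z).\tag{1}$$

Each step takes one more derivative, so bounds that are uniform in $n$ require an argument.

**Lemma 1.** *There is a constant $C_0$ such that, with $L=C_0n^{(k-1)/(k+1)}$, the following hold for large $n$.*

*(i) The functions in (1) are well defined and smooth on $[L,\infty)$, with $|X_i'(z)-1|\le L/(2z)$ and $0<a_i(z)\le L/n$. Hence $T_i=X_i^{-1}$ is defined and increasing on $[L,\infty)$, and $x\le T_i(x)\le x+L$.*

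*(ii) For $x\ge L$, the only local minimizer on $[0,\bar\lambda]$ of*
$$H_{i,x}(a)=\gamma_ia^k+1/T_i(x+a)$$
*is $a=a_i(T_{i-1}(x))$. It satisfies $T_i(x+a)=T_{i-1}(x)$.*

**Theorem 1.** *Under Assumption 1:*

*(i) If the agents choose simultaneously from arbitrary fixed subsets of $[0,\bar\lambda]$ containing $0$, every pure Nash equilibrium has $\sigma_M^2=\Omega(n^{-(k-1)/(k+1)})$.*

*(ii) Every equilibrium of $\Gamma^{\rm seq}(0)$ has $\sigma_M^2=\Theta(n^{-(k-1)/(k+1)})$.*

### B. The Modified Sequential Game

Combining the two devices changes the rate.

**Theorem 2.** *Under Assumption 1, fix $\varepsilon\in(0,1)$ and let the targets $Z=Z_n$ satisfy*
$$Z/n^{(k-1)/(k+1)}\to\infty\qquad\text{and}\qquad Z\le(1-\varepsilon)Z^*.$$
*Set $\eta=(k\gamma_nZ^2)^{-1/(k-1)}$. For all large $n$, every equilibrium of $\Gamma^{\rm seq}(\eta)$ has $\sigma_M^2\le1/Z$.*

The analyst needs to know only $k$, the last agent's coefficient and a lower bound on $R$. The agents may be in any order.

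The informal reason is as follows. An unrestricted last agent offsets a small part of any extra precision supplied before her. At the stock $Z-\eta$ her requirement starts to bind, and she stops offsetting. Her predecessor's marginal benefit therefore rises abruptly at that stock, so the predecessor's best response jumps.

The agent before them now faces a discontinuous return, and will contribute extra precision to land on its good side. This enlarges the jump faced by her own predecessor. After $o(n)$ steps backwards, the jump outweighs all marginal considerations. An agent at stock $x$ is then willing to bear a privacy cost of about $1/x-1/Z$ to keep the target within reach. Adding up these contributions gives $Z^*$.

### C. Optimality Among Public Protocols

A general public protocol can adapt its offers and can end the collection after a refusal. These powers add little.

**Theorem 3.** *Under Assumption 1, the following bounds hold uniformly over protocols and their pure Nash equilibria.*

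*(i) In a one-pass public protocol, $\sigma_M^2\ge(1-o(1))(\kappa/R)^{k/(k+1)}$.*

*(ii) In any public protocol, $\sigma_M^2\ge(1-o(1))R^{-k/(k+1)}$.*

The two bounds differ by the factor $\kappa^{k/(k+1)}$. For $k\ge2$ it is at most $(\pi/2)^{2/3}<1.36$.

**Corollary 1.** *Under Assumption 1, there are levels $\eta_n$ such that, uniformly over the equilibria of $\Gamma^{\rm seq}(\eta_n)$,*
$$\sigma_M^2=(1+o(1))(\kappa/R)^{k/(k+1)},$$
*and the social cost is at most a constant times its minimum.*

The table compares the outcomes when all $\gamma_i=1$.

| Scheme | Asymptotic variance |
|---|---|
| Simultaneous, unrestricted [1] | $k^{1/(k+1)}\,n^{-(k-1)/(k+1)}$ |
| Simultaneous, best common minimum level [1] | $n^{-(k-1)/(k+1)}$ |
| Sequential, unrestricted | $\Theta(n^{-(k-1)/(k+1)})$ |
| Sequential, minimum level for the last agent | $\kappa^{k/(k+1)}\,n^{-k/(k+1)}$ |
| Social optimum | $k^{1/(k+1)}\,n^{-k/(k+1)}$ |
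| Lower bound for public protocols | $n^{-k/(k+1)}$ |

## V. The Case of General Convex Costs

With repeated requests, we can drop the monomial form and also remove the constant-factor loss in social cost for homogeneous agents. Let $g(x)=-f'(x)=F'(1/x)/x^2$.

**Assumption 2.** Each $c_i$ is continuously differentiable and strictly convex, with $c_i(0)=c_i'(0)=0$. The function $F:(0,\infty)\to\mathbb R_+$ is continuously differentiable and convex, with $F'>0$, and does not depend on $n$. There are positive constants $G,\underline\gamma,\bar\gamma$ such that, for all $i$, $\lambda\in[0,\bar\lambda]$ and $x>0$,
$$c_i'(\lambda)\le G\,c_i'(\lambda/3),\qquad g(x/3)\le G\,g(x),\qquad \underline\gamma\le c_i'(\bar\lambda)\le\bar\gamma .$$

Then $g$ is continuous and strictly decreasing, and $G\ge9$. Let $N'=\{1,\dots,n-2\}$. We aim at a profile $\boldsymbol\lambda^\circ\in(0,\bar\lambda)^n$ whose total $Z$ and shares $w_i=\lambda_i^\circ/\sum_{j\in N'}\lambda_j^\circ$ satisfy

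$$w_i\,c_i'(\lambda_i^\circ)=g(Z)\quad(i\in N'),\qquad c_j'(\lambda_j^\circ)=g(Z)\quad(j=n-1,n).\tag{2}$$

The first equations are the Lindahl conditions [19] for $N'$. Each member, if she had to supply the share $w_i$ of the group's contribution, would choose exactly this contribution. The last two agents play ordinary best responses.

**Theorem 4.** *Under Assumption 2, for all large $n$ there is a profile $\boldsymbol\lambda^\circ$ satisfying (2) with the following properties.*

*(i) For every $\varepsilon>0$, there is a calendar all of whose equilibria yield the same profile $\hat{\boldsymbol\lambda}$, with $\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda^\circ\|_\infty<\varepsilon$.*

*(ii) The profile is asymptotically efficient:*
$$\sum_{i\in N'}w_iJ_i(\boldsymbol\lambda^\circ)\le(1+o(1))\min_{\boldsymbol\lambda\in[0,\bar\lambda]^n}\sum_{i\in N'}w_iJ_i(\boldsymbol\lambda).$$

*(iii) If the agents are homogeneous, the social cost of $\boldsymbol\lambda^\circ$ is $1+o(1)$ times the minimum.*

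The calendar ends with two small offers that create a jump in the final total. The jump is placed so that any earlier withdrawal forfeits it, after which the gradual increases stop.

## VI. Concluding Remarks

Restricting strategy spaces gains only a constant factor when agents act simultaneously. For monomial costs and observable sequential choices, one small restriction recovers the socially optimal rate. Fixed repeated requests give asymptotic efficiency for a broad class of convex costs.

These results concern large populations with complete information and exact optimization. The chain of incentives starts from very small cost differences, and we claim no robustness to private costs or to mistakes. Theorem 2 does not cover a common minimum level imposed on everyone. We have also not shown that the constant in Theorem 3(ii) is attained.

## Appendix: Proofs

### A. Existence of Equilibria and a Beta Integral

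We use the following case of a theorem of Harris [17]. A game of perfect information with finitely many players and stages, fixed compact action sets and continuous payoffs has a pure subgame-perfect equilibrium.

Replacing $J_i$ by $\arctan J_i$ makes the costs continuous on $[0,\bar\lambda]^n$ and preserves pure equilibria. Hence $\Gamma^{\rm seq}(\eta)$ has an equilibrium. A calendar is a finite game of perfect information, so it has one too.

For $Z>0$, define $\phi_Z(x)=(1/x-1/Z)^{-1/k}$ on $(0,Z)$, with $\phi_Z(0)=0$. This function is increasing. By Euler's reflection formula,

$$\int_0^Z\phi_Z(x)\,dx=Z^{1+1/k}\int_0^1\Big(\frac u{1-u}\Big)^{1/k}du=\kappa Z^{1+1/k}.\tag{3}$$

### B. Proof of Lemma 1

*(i)* We use Cauchy's method of majorants. Put $b_i=(k\gamma_i)^{-p}$, $b=(k\underline\gamma)^{-p}$ and $s=z^{-(2p+1)}$. If $X_i'(z)=1+v_i(s)$, then differentiating (1) gives $v_n=0$ and

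$$v_{i-1}=v_i+b_i\,p\,s\Big[2(1+v_i)^{-p}-(2p+1)\,s\,v_i'\,(1+v_i)^{-p-1}\Big].\tag{4}$$

First regard (4) as defining formal power series in $s$ with zero constant term.

Let $V$ solve
$$V'(r)=\frac{2p(1-V)^{-p}}{1-p(2p+1)\,r\,(1-V)^{-p-1}},\qquad V(0)=0 .$$
The right side is analytic in $(r,V)$ near the origin, with non-negative Taylor coefficients. So $V$ is analytic near $0$, with non-negative coefficients. Rearranging,

$$V'=p\Big[2(1-V)^{-p}+(2p+1)\,rV'(1-V)^{-p-1}\Big].\tag{5}$$

Write $u\ll U$ if each coefficient of $U$ is at least the absolute value of the corresponding coefficient of $u$. This relation is preserved by sums, products and differentiation. For series with zero constant term, it implies $(1+u)^{-q}\ll(1-U)^{-q}$ for every $q>0$.

We claim that $v_{n-m}(s)\ll V(mbs)$. This holds for $m=0$. If it holds for $m$, then (4) and (5), with $r=mbs$, give
$$v_{n-m-1}(s)\ll V(mbs)+bs\,V'(mbs)\ll V((m+1)bs).$$
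The last step uses $m^j+jm^{j-1}\le(m+1)^j$.

Choose $r_0\in(0,2^{-p}]$ smaller than the radius of convergence of $V$, with $V(r_0)\le1/2$. Set $L=(nb/r_0)^{1/(2p+1)}$, and note that $1/(2p+1)=(k-1)/(k+1)$. On the complex disc $|s|\le r_0/(nb)$, all the series $v_i$ converge and $|v_i|\le1/2$. So (4) holds there as an identity of functions.

Backward induction now shows that (1) is well defined for $z\ge L$, with $X_i'=1+v_i$. Since $V$ is convex and $V(0)=0$,
$$|X_i'(z)-1|\le V\big(r_0(L/z)^{2p+1}\big)\le L/(2z).$$
Also $a_i(z)\le2^pbL^{-2p}=2^pr_0L/n\le L/n$. Hence $z-L\le X_i(z)\le z$, which gives the statements about $T_i$.

*(ii)* With $z=T_i(x+a)$,
$$H_{i,x}'(a)=k\gamma_ia^{k-1}-\frac1{z^2X_i'(z)}=k\gamma_i\big(a^{k-1}-a_i(z)^{k-1}\big).$$
This has the sign of $a-a_i(z)=X_{i-1}(z)-x$, which is strictly increasing in $a$. It vanishes exactly when $z=T_{i-1}(x)$ and $a=a_i(z)$. That point is interior, because $L/n<\bar\lambda$ for large $n$. ∎

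### C. Proof of Theorem 1

*(i)* We may assume $\Lambda\ge2\bar\lambda$. Since refusal is available,
$$\gamma_i\lambda_i^k\le\frac1{\Lambda-\lambda_i}-\frac1\Lambda\le\frac{2\lambda_i}{\Lambda^2}.$$
Thus $\lambda_i\le(2/\underline\gamma)^p\Lambda^{-2p}$. Summing gives $\Lambda^{2p+1}=O(n)$.

*(ii)* By Lemma 1(ii) and backward induction, any history of length $i$ with stock $x\ge L$ leads to the total $T_i(x)\le x+L$. If the equilibrium stock ever reaches $L$, it first does so at a value at most $L+\bar\lambda$. Hence $\Lambda\le2L+\bar\lambda$.

For the other direction, fix $a\in(0,\bar\lambda]$. We claim that after any history of length $i$ with stock $x$, the final variance is at most
$$\sum_{j>i}\gamma_ja^k+\frac1{x+(n-i)a}.$$
This follows by backward induction. The final variance is at most the equilibrium cost of agent $i+1$, which is at most her cost from choosing $a$. Taking $i=0$ and $a=n^{-2/(k+1)}$ completes the proof. ∎

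### D. Proof of Theorem 2

Fix an equilibrium. None of the estimates below depends on which one. Note that $\eta=a_n(Z)\to0$, that $\eta^{k-1}=\Theta(Z^{-2})$, and that $L=o(Z)$.

Call a history, on or off the equilibrium path, *low* if equilibrium play from it ends with a total below $Z$. We must show that the empty history is not low.

If the last agent faces a stock $x\in(Z-\eta,Z)$, then for large $n$
$$\gamma_n\eta^k=\frac\eta{kZ^2}<\frac\eta{Z(Z+\eta)}<\frac1x-\frac1{x+\eta}.\tag{6}$$
So she does not refuse, and she supplies at least $\eta$.

The next lemma lets us avoid describing the equilibrium at histories that are not low.

**Lemma 2.** *If a low history of length $i-1$ has stock $x\ge L$, then its final total is $z=T_{i-1}(x)$, and agent $i$ chooses $a_i(z)$.*

*Proof.* Let $i=n$. By (6), a low history has $x\le Z-\eta=X_{n-1}(Z)$. So $z=T_{n-1}(x)\le Z$, and the unrestricted optimum $a_n(z)\ge\eta$ is feasible. It is therefore chosen.

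Let $i<n$, assume the claim for $i+1$, and let agent $i$ choose $a$. The extended history is low, so the final total is $T_i(x+a)<Z$ and her cost is $H_{i,x}(a)$.

For feasible $a'$ near $a$, we still have $T_i(x+a')<Z$. After $a'$, the final total is either $T_i(x+a')$ or at least $Z$. In both cases her cost is at most $H_{i,x}(a')$. Since $a$ is optimal, it is a local minimizer of $H_{i,x}$, and Lemma 1(ii) applies. ∎

Suppose, for a contradiction, that the empty history is low. Let $\theta_i$ be the supremum of the stocks of low histories of length $i$. Extending a low history by the equilibrium action keeps it low. Hence
$$0=\theta_0\le\theta_1\le\dots\le\theta_n=Z,$$
where the last equality uses $(n-1)\bar\lambda>Z$.

Consider a low history of length $i-1$, where $i<n$. Let $x$ be its stock and $J$ the equilibrium cost of agent $i$ there. If $\theta_i-x<\bar\lambda$, she can raise the stock just above $\theta_i$ and obtain a total of at least $Z$. Therefore, in all cases,

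$$\gamma_i(\theta_i-x)^k\ge\min\{J-1/Z,\ \gamma_i\bar\lambda^k\}.\tag{7}$$

Put $\delta=\varepsilon/4$ and $m=\lceil\sqrt n\rceil$. Let $j<n$ be the largest index with $\theta_j\le\delta Z$. Steps 1–3 prove that

$$\sum_{i\le j}\gamma_i^{-1/k}\ge\varepsilon R/2.\tag{8}$$

For large $n$ this is immediate if $j+2>n-m$. So in these steps we assume $j+2\le n-m$.

For $i>j$ we have $\theta_i>\delta Z>L$. Set $z_i=T_i(\theta_i)$ and $d_i=Z-z_i$. By Lemma 2, $z_i$ is the supremum of the final totals of low histories of length $i$ with stock at least $L$. Thus $\delta Z<z_{i-1}\le z_i\le Z$ for $i\ge j+2$.

For $j+2\le i<n$, write $\Delta_i=z_i-z_{i-1}$ and $\tilde a_i=a_i(z_{i-1})$. Then $\tilde a_i=\Theta(\eta)$, with constants depending on $\varepsilon$. By (1) and Lemma 1(i),
$$\theta_i-\theta_{i-1}=\tilde a_i+X_i(z_i)-X_i(z_{i-1})\le\tilde a_i+\rho\Delta_i,\qquad \rho=1+\frac L{2\delta Z}\to1 .$$

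In (7), let $x$ tend to $\theta_{i-1}$ along low histories. By Lemma 2, $J$ tends to $\gamma_i\tilde a_i^k+1/z_{i-1}$, which is less than $\gamma_i\bar\lambda^k$ for large $n$. We obtain

$$\gamma_i\big[(\tilde a_i+\rho\Delta_i)^k-\tilde a_i^k\big]\ \ge\ \frac1{z_{i-1}}-\frac1Z\ \ge\ \frac{d_{i-1}}{Z^2}.\tag{9}$$

**Step 1: The requirement creates a jump.** Let $\xi=\eta/Z$, which tends to $0$. We show that $d_{n-2}\ge\xi^4\eta$.

Otherwise, some low history of length $n-2$, with stock at least $L$, has final total $z=Z-d$ with $0<d<\xi^4\eta$. There, agent $n-1$ chooses $a=a_{n-1}(z)=\Theta(\eta)$, which brings the stock to $X_{n-1}(z)$.

Let $t=\xi^2\eta$. She could instead bring the stock to $X_{n-1}(Z)+t=Z-\eta+t$, using a precision of at most $a+2d+t<\bar\lambda$. By (6), the total would then be at least $Z+t$. This deviation is not profitable, so
$$\frac t{Z(Z+t)}\le\frac1z-\frac1{Z+t}\le k\gamma_{n-1}(a+2d+t)^{k-1}(2d+t).$$

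By (1), $k\gamma_{n-1}a^{k-1}=1/(z^2X_{n-1}'(z))$, and
$$X_{n-1}'(z)=1+2p\,a_n(z)/z\ge1+2p\xi .$$
Substituting,
$$1+2p\xi\le\frac{Z(Z+t)}{z^2}\Big(1+\frac{2d+t}a\Big)^{k-1}\Big(1+\frac{2d}t\Big)=1+O(\xi^2).$$
This is false for large $n$.

**Step 2: The jump grows.** If $\Delta_i\le\eta$, the left side of (9) is $O(\eta^{k-1}\Delta_i)=O(\Delta_i/Z^2)$. Hence there is a constant $C\ge1$ such that
$$d_{i-1}-d_i=\Delta_i\ge\min\{\eta,d_i\}/C\qquad(j+2\le i\le n-2).$$

As $i$ decreases from $n-2$, the gap $d_i$ is multiplied by at least $1+1/C$ per step until it reaches $\eta$. By Step 1, this takes $O(\log(1/\xi))=O(\log n)$ steps. Afterwards it grows by at least $\eta/C$ per step. Therefore $d_{n-m}/\eta\to\infty$.

**Step 3: The threshold descends.** For $j+2\le i\le n-m$, let
$$u_i=\gamma_i^{-1/k}\Big(\frac1{z_{i-1}}-\frac1Z\Big)^{1/k}.$$
We have $u_i^k\ge d_{n-m}/(\bar\gamma Z^2)=\Omega(\eta^k\cdot d_{n-m}/\eta)$. By Step 2, $\tilde a_i=o(u_i)$ uniformly in $i$.

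Inequality (9) gives $\tilde a_i+\rho\Delta_i\ge u_i$, so $\Delta_i\ge(1-o(1))u_i$. Since $\phi_Z$ is increasing,
$$\int_{z_{i-1}}^{z_i}\phi_Z\ \ge\ \Delta_i\,\phi_Z(z_{i-1})\ \ge\ (1-o(1))\gamma_i^{-1/k}.$$
Summing and using (3),
$$(1-o(1))\sum_{i=j+2}^{n-m}\gamma_i^{-1/k}\le\kappa Z^{1+1/k}\le(1-\varepsilon)R .$$
The other $m+1$ indices above $j$ contribute $o(R)$. This proves (8).

**Step 4: The first agents.** Let $i\le j$, and take a low history of length $i-1$. Its stock $x$ is at most $\delta Z$.

Follow equilibrium play from it, and apply Lemma 2 at the first point where the stock is at least $L$, if there is one. This shows that the final total is at most
$$\max\{x,L+\bar\lambda\}+L\le2\delta Z\le Z/2 .$$
So $J\ge2/Z$, and (7) gives $\theta_i-x\ge(\gamma_iZ)^{-1/k}$ for large $n$.

Take the supremum over $x$ and sum over $i\le j$. By (8) and $R\ge Z^{1+1/k}$,
$$\frac\varepsilon4Z\ \ge\ \theta_j\ \ge\ Z^{-1/k}\,\frac{\varepsilon R}2\ \ge\ \frac\varepsilon2Z .$$
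This is a contradiction. ∎

### E. Proof of Theorem 3

Let $\boldsymbol\lambda$ be the outcome of a pure Nash equilibrium. We may assume $\Lambda>\bar\lambda$. List the positive increments on the equilibrium path chronologically, in any order within a round. Their partial sums $0=x_0<\dots<x_T=\Lambda$ have gaps of at most $\bar\lambda$. Let $\mu_i^t$ be the precision of agent $i$ after the first $t$ increments.

If $\mu_i^t<\lambda_i$, agent $i$ can choose $0$ from her next listed increment onwards. This leaves the first $t$ increments unchanged, since they occur in earlier rounds or are simultaneous choices of other agents. So the total remains at least $x_t$, and

$$\gamma_i\lambda_i^k-\gamma_i(\mu_i^t)^k\le1/x_t-1/\Lambda .\tag{10}$$

This also holds trivially if $\mu_i^t=\lambda_i$.

Let $I=\int_0^{\Lambda-\bar\lambda}\phi_\Lambda$. The substitution in (3) shows that $I=(\kappa-o(1))\Lambda^{1+1/k}$ as $\Lambda\to\infty$. It therefore suffices to prove $I\le R$ in case (i), and $I\le\kappa R$ in case (ii).

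*(i)* If increment $t+1$ belongs to agent $i$, then $\mu_i^t=0$ and $\lambda_i=x_{t+1}-x_t$. By (10),
$$(x_{t+1}-x_t)\,\phi_\Lambda(x_t)\le\gamma_i^{-1/k}.$$
For $y\in[x_t,x_{t+1}]$ we have $y-\bar\lambda\le x_t$. Summing over $t$ gives
$$R\ge\int_{\bar\lambda}^\Lambda\phi_\Lambda(y-\bar\lambda)\,dy=I .$$

*(ii)* Put $q_i=\gamma_i\lambda_i^k$. For $s>0$, let $y(s)=(s+1/\Lambda)^{-1}$, and let $t$ be the first index with $x_t\ge y(s)$. Then $x_t\le y(s)+\bar\lambda$, and the right side of (10) is at most $s$. Hence
$$\big(\Lambda-\bar\lambda-y(s)\big)_+\le\sum_i(\lambda_i-\mu_i^t)\le\sum_i\gamma_i^{-1/k}\Big[q_i^{1/k}-(q_i-s)_+^{1/k}\Big].$$

Integrate against $\frac1ks^{-1-1/k}\,ds$ on $(0,\infty)$. This measure gives mass $u^{-1/k}$ to $(u,\infty)$. By Fubini's theorem, the left side becomes
$$\int_0^{\Lambda-\bar\lambda}(1/y-1/\Lambda)^{-1/k}\,dy=I .$$

For $q_i>0$, the bracket equals $\frac1k\int_0^{\min\{s,q_i\}}(q_i-u)^{1/k-1}du$. Its integral is therefore
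$$\frac1k\int_0^{q_i}(q_i-u)^{1/k-1}u^{-1/k}\,du=\kappa .$$
For $q_i=0$ the bracket vanishes. Thus $I\le\kappa R$. ∎

### F. Proof of Corollary 1

Theorem 2 applies to $Z=(1-\varepsilon)Z^*$ for each fixed $\varepsilon$. Letting $\varepsilon$ tend to $0$ slowly enough with $n$ gives $\Lambda\ge(1-o(1))Z^*$. Theorem 3(i) gives the matching upper bound.

Let $x_i$ be the equilibrium stock after agent $i$. Agents with $x_{i-1}<\bar\lambda$ supply at most $2\bar\lambda$ in total, at a total privacy cost of $O(1)$.

Every other agent has $x_i\le2x_{i-1}$, and (10) gives $\gamma_i\lambda_i^k\le2/x_i$. Thus
$$\gamma_i\lambda_i^k\le\bar\gamma^{1/k}\lambda_i\,(2/x_i)^{1-1/k}\le2\bar\gamma^{1/k}\int_{x_{i-1}}^{x_i}x^{1/k-1}dx .$$
The social cost is therefore $O(1+\Lambda^{1/k}+n/\Lambda)=O(n^{1/(k+1)})$, which is the order of the minimum. ∎

### G. Proof of Theorem 4

Write $A=n-1$ and $B=n$.

**Step 1: The target profile.** We have $zg(z)=F'(1/z)/z\to0$ as $z\to\infty$. Fix any $Z_0\ge(G^2+2)\bar\lambda$ such that $zg(z)<\underline\gamma\bar\lambda$ for all $z\ge Z_0$. For such $z$, define continuous functions $\lambda_i(z)\in(0,\bar\lambda)$ by
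$$c_j'(\lambda_j(z))=g(z)\quad(j=A,B),\qquad Q(z)=z-\lambda_A(z)-\lambda_B(z),$$
$$\lambda_i(z)\,c_i'(\lambda_i(z))=Q(z)\,g(z)\quad(i\in N').$$

Since $\lambda_i(z)\ge Q(z)g(z)/\bar\gamma$ for $i\in N'$, we have $\sum_{N'}\lambda_i(Z_0)\ge Q(Z_0)$ once $n-2\ge\bar\gamma/g(Z_0)$. The reverse inequality holds for large $z$. So equality holds at some $Z\ge Z_0$, and $\lambda_i^\circ=\lambda_i(Z)$ satisfies (2). As $Z_0$ can be arbitrarily large, we may take $Z\to\infty$ with $n$.

Write $Q=Q(Z)$. Then $Q>G^2\bar\lambda$, so $w_i<G^{-2}$. By Assumption 2,

$$c_i'(\lambda_i^\circ/3)\ge\frac{g(Z)}{Gw_i}>G\,g(Z)\ge g(Z/3)\qquad(i\in N').\tag{11}$$

For every $i\in N$, convexity of $c_i$ and $F$ gives
$$c_i(\lambda_i^\circ)\le\lambda_i^\circ c_i'(\lambda_i^\circ)\le Qg(Z)<Zg(Z)\le F(2/Z)-F(1/Z).$$
That is,

$$J_i(\boldsymbol\lambda^\circ)<f(Z/2)\qquad(i\in N).\tag{12}$$

**Step 2: Efficiency.** Let
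$$\Psi(\boldsymbol\lambda)=\sum_{i\in N'}w_iJ_i(\boldsymbol\lambda)=\sum_{i\in N'}w_ic_i(\lambda_i)+f(\Lambda).$$
By (2) and convexity, $\boldsymbol\lambda^\circ$ minimizes $\Psi$ among profiles with the same last two coordinates.

Let $\boldsymbol\lambda'$ be an unconstrained minimizer, with total $Z'$. By (12), $Z'>Z/2>3\bar\lambda$. Replacing its last two coordinates by those of $\boldsymbol\lambda^\circ$ lowers the total by at most $2\bar\lambda$. Hence
$$\Psi(\boldsymbol\lambda^\circ)-\Psi(\boldsymbol\lambda')\le2\bar\lambda\,g(Z'/3)\le2\bar\lambda G^2g(3Z')\le\frac{\bar\lambda G^2}{Z'}f(Z').$$
The last step uses $f(Z')\ge f(Z')-f(3Z')\ge2Z'g(3Z')$. Since $f(Z')\le\Psi(\boldsymbol\lambda')$ and $Z'\to\infty$, this proves (ii).

With homogeneous agents, each member of $N'$ has cost $\Psi(\boldsymbol\lambda^\circ)$, and the costs of $A$ and $B$ are no larger. The social cost has a symmetric minimizer, at which it equals $n\Psi$. So (ii) implies (iii).

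**Step 3: The calendar.** Now fix $n$, and let $w=\min_{i\in N'}w_i$. Choose the following parameters, in this order:

- $\tau<Z$, close to $Z$;
- $\omega\in(0,1)$ with $(1-\omega)g(\tau)>g(Z)$;
- a small $\alpha>0$, and $\beta=\omega\alpha$;
- a large integer $K$.

Put $\ell_i=\lambda_i^\circ/3$ for $i\in N'$. Define $\ell_A$ and $\ell_B$ by

$$\begin{aligned}c_A(\ell_A+\alpha)-c_A(\ell_A)&=f(\tau+\alpha)-f(\tau+2\alpha),\\ c_B(\ell_B+\beta)-c_B(\ell_B)&=f(\tau)-f(\tau+\beta).\end{aligned}\tag{13}$$

For small $\alpha$, solutions exist by the intermediate value theorem. As $\alpha\to0$, $\ell_j$ tends to $(c_j')^{-1}(g(\tau))$ for $j=A,B$. This limit lies in $(\lambda_j^\circ,\bar\lambda)$, and it tends to $\lambda_j^\circ$ as $\tau\to Z$.

Let $P=\sum_{i\in N}\ell_i$. It is as close as we wish to $Z/3+\frac23(Z-Q)$, which lies in $(Z/3,Z/2)$. Set
$$h=\frac{\tau-P}{K-w/2},\qquad S=P+Kh=\tau+\frac{wh}2 .$$

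The calendar has three phases.

1. *Opening.* Each $i\in N$ in turn is offered $\ell_i$.
2. *Climb.* In each of $K$ rounds, each $i\in N'$ in turn is offered $w_ih$.
3. *Closing.* Agent $A$ is offered $\alpha$, and then agent $B$ is offered $\beta$.

Let $\hat{\boldsymbol\lambda}$ be the result of accepting every offer except the last. Its total is $S+\alpha$, and $\hat\lambda_i=w_i(S-\ell_A-\ell_B)$ for $i\in N'$.

Choosing the parameters in the stated order, we can ensure that all offers are feasible, that $\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda^\circ\|_\infty<\varepsilon$, and that $\hat\lambda_i\le\lambda_i^\circ$ on $N'$. We can also ensure that $h<\min\{\alpha,\min_i\ell_i\}$ and, using (12), that

$$(1-\omega)g(\tau-\alpha)<g(\tau+2\alpha),\qquad(1-\omega)g(\tau+2\alpha)>(1+h/\alpha)\,g(Z),\tag{14}$$

$$Z/3+h<P<Z/2-2\alpha,\qquad J_i(\hat{\boldsymbol\lambda})<f(Z/2)\quad(i\in N).\tag{15}$$

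Fix any equilibrium of this calendar.

**Step 4: The closing phase.** By (13), an active $B$ accepts at stocks below $\tau$ and declines at stocks above $\tau$. If $B$'s decision does not depend on hers, an active $A$ accepts when the total without her increment is below $\tau+\alpha$. She declines when it is above.

Suppose that both are active and that the phase starts at stock $x$.

- If $x=S$, then $B$ declines either way and $A$ accepts. The phase adds $\alpha$.
- If $x<\tau-\alpha$, then $B$ accepts either way and $A$ accepts. The phase adds $\alpha+\beta$.
- If $\tau-\alpha<x<\tau$, then $B$ accepts exactly when $A$ declines. By accepting, $A$ gains at most $(1-\omega)\alpha g(\tau-\alpha)$ and pays at least $\alpha g(\tau+2\alpha)$. By (14) she declines, and the phase adds $\beta$.
- If $x=\tau-\alpha$, one of the last two arguments applies, according to how $B$ breaks her tie.

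So, among starting stocks below $\tau$, a strictly larger stock never leads to a larger addition. The same holds when only $A$, only $B$, or neither is active.

**Step 5: Play after a withdrawal.** Suppose that someone has withdrawn during the first two phases. The closing phase will then start at a stock of at most $S-wh<\tau$.

We claim that every later climbing offer made at a stock $x\ge Z/3$ is declined. Argue by backward induction. Whatever the current agent $i$ does, the remaining climbing offers are declined. By Step 4, accepting raises the final total by at most $w_ih$, so she gains at most $w_ih\,g(Z/3)$. Being active, she has precision at least $\lambda_i^\circ/3$. So she pays at least $w_ih\,c_i'(\lambda_i^\circ/3)$, which is larger by (11).

**Step 6: No withdrawal occurs before the last offer.** We show by backward induction that each offer in the first two phases is accepted whenever all earlier offers were. By Step 4 and the induction hypothesis, accepting leads to $\hat{\boldsymbol\lambda}$.

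Consider a climbing offer to agent $i$ at stock $x\ge P$, with $r$ rounds left including the current one. Then $(r-1)h\le S-x$. Put $D=\max\{S-x,\alpha\}$. By (2), the further privacy cost of reaching $\hat\lambda_i$ is at most
$$r\,w_ih\,c_i'(\lambda_i^\circ)=rh\,g(Z)\le(1+h/\alpha)\,D\,g(Z).$$

If she withdraws, Steps 4 and 5 show that the final total is $x+\beta$ or $x+\alpha+\beta$. The latter occurs only if $S-x\ge\alpha$. In both cases, the total falls short of $S+\alpha$ by at least $(1-\omega)D$. Her estimation cost therefore rises by at least $(1-\omega)D\,g(\tau+2\alpha)$. By (14), she strictly prefers to accept.

Finally, consider an opening offer to agent $i$. If she withdraws, the opening ends at a stock of at most $P$. By Step 5 and (15), the final total is at most
$$\max\{P,\ Z/3+h\}+2\alpha<Z/2 .$$
Her cost then exceeds $f(Z/2)>J_i(\hat{\boldsymbol\lambda})$, so she strictly prefers to accept.

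Every equilibrium therefore yields $\hat{\boldsymbol\lambda}$, which proves (i). ∎
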